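# Distribution-Free Individual Risk Control Costs Two Standard Deviations in Quantile-Optimal Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware treatment regimes usually bound harm on average over a population, which can leave particular patients unprotected. We ask what it costs to bound expected harm at every value of the baseline covariates, without smoothness or modeling assumptions, when the goal is to maximize a quantile of the cumulative outcome. Assuming that one option carries no treatment-related risk, we characterize all learners with this guarantee, for any number of stages, treatments and risk attributes. With continuous covariates, they are equivalent to regimes that give each patient a risk budget and enlarge it only through fair lotteries. One learner is exactly safe at every sample size and converges to the best such regime under every law. We then determine the cost of the guarantee, both in the worst case and over long horizons. In regular mixing Markov models with $T$ stages, the best safe quantile lies $2\sigma\sqrt T+o(\sqrt T)$ below the oracle quantile, where $\sigma\sqrt T$ is the asymptotic standard deviation of the cumulative net benefit. The constant 2 does not depend on the model, the quantile level, or the number of treatments or risk attributes.

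## 1. Introduction

### 1.1. Motivation

A patient with a chronic disease is treated many times, and each treatment can add to both benefit and side-effect burden. A dynamic treatment regime (DTR) chooses each treatment from the history so far. Lei and Qu (2026) proposed learning the regime that maximizes a quantile of the cumulative outcome while keeping the expected burden of several side effects below given tolerances.

Their tolerances apply to population averages, so a high burden in one group can be paid for by a low burden in another. A personalized guarantee would bound the expected burden at every value of the baseline covariates. Lei and Qu pose this problem in their Section S.16 and leave it open, observing that it has infinitely many constraints and appears to need uniform estimation of conditional risks. They also leave open the theory beyond two stages.

There is reason for pessimism. With continuous covariates and no smoothness assumption, no sample can rule out a subgroup with atypical side effects. However, sequential treatment offers a resource that a single decision lacks: the patient's own side effects are observed along the way. We determine how far this information can replace assumptions.

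### 1.2. Literature Review

Quantile-optimal regimes were studied by Linn, Laber and Stefanski (2017), Wang, Zhou, Song and Sherwood (2018), and Xia, Zhang and Kong (2025). Expected-risk constraints were studied for mean objectives by Wang, Fu and Zeng (2018) and Liu et al. (2024), and for quantiles by Lei and Qu (2026). Kim and Jang (2026) consider chance constraints. Jin and Egami (2026) obtain distribution-free control of the marginal probability of harm in one stage. These guarantees concern a population or prespecified subgroups.

For prediction sets, distribution-free conditional guarantees are essentially impossible (Lei and Wasserman, 2014; Barber et al., 2021). We borrow their method of hiding a subgroup from the sample. In reinforcement learning, tracking a remaining budget enforces hard caps (Sootla et al., 2022; McMahan and Zhu, 2024). Randomized allocation of budgets is used to handle expected costs in a given model (Carrara et al., 2019).

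Several of our tools come from other fields. Our worst-case bound adapts the fair randomization of Bell and Cover (1980) and of General Lotto games (Hart, 2008). In coding with a long-term power constraint, giving up on a fraction of cases enlarges the budget of the rest, and the second-order term has order $\sqrt{T\log T}$ (Yang et al., 2015). The same first-order effect appears here. We also use periodic re-solving (Jasin and Kumar, 2012) and singular control with a time-dependent price (Bather and Chernoff, 1967; Karatzas and Shreve, 1984).

To our knowledge, earlier work neither characterizes distribution-free conditional risk control for DTRs nor determines its cost.

### 1.3. Contribution

First, we show that the infinitely many conditional constraints can be eliminated without estimating any conditional risk. A simple budget mechanism enforces them under every law, and no safe learner can improve on the best mechanism of this kind (Theorem 1).

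Second, we give a bound on the cost that holds for every law and horizon and is asymptotically sharp (Theorem 2).

Third, our main result finds the exact cost in regular mixing Markov models (Theorem 3). A cost arbitrarily close to it is already forced by protecting all subgroups of a fixed small probability.

Section 2 gives the framework, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1. Notation and Setup

There are $T$ stages and treatments $\{0,\dots,K-1\}$. Covariates lie in an uncountable standard Borel space. At stage $t$, a patient with history $H_t$ receives $A_t$ and has response $O_t=(U_t,Z_t,X_{t+1})$. Here $H_1=X_1$ and $H_{t+1}=(H_t,A_t,O_t)$.

The outcome $U_t\in[0,1]$ is an efficacy measure or a rescaled benefit-risk utility, and $Z_t\in[0,1]^M$ records $M$ risk attributes. Write $U=\sum_tU_t$ and $Z=\sum_tZ_t$. Vector inequalities are coordinatewise.

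**Assumption 1 (Risk-free option and sampling).** Treatment 0 gives $Z_t=0$. The data are $n$ independent trajectories, with treatments assigned by known propensities $\pi_t(a\mid H_t)\ge\pi_{\min}>0$.

A *law* $P$ consists of a distribution for $X_1$ and Borel response kernels $P_t(\cdot\mid h,a)$. Laws are restricted only by Assumption 1. Under consistency and sequential ignorability, the same kernels govern counterfactual trajectories.

A *regime* is a sequence of Borel treatment probabilities $d_t(a\mid h)$. A procedure with private randomization is identified with the regime giving the conditional distribution of $A_t$ given $H_t$. This distribution does not depend on $P$. For $\tau\in(0,1)$, define
$$
S(q,d)=\mathbb P^d(U>q),\qquad Q_\tau(d)=\sup\{q:S(q,d)>1-\tau\},\qquad \mathcal B(d\mid x)=\mathbb E^d(Z\mid X_1=x).
$$
Fix tolerances $b\in(0,\infty)^M$, and put $b_*=\min_m b_m$.

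A learner maps the data to a regime $\hat d$. Its *averaged regime* $\bar d$ under $P$ treats a patient by the regime learned from a fresh sample. Thus $S(q,\bar d)=\mathbb E S(q,\hat d)$ and $\mathcal B(\bar d\mid x)=\mathbb E\mathcal B(\hat d\mid x)$.

**Definition.** A learner is *safe* if, under every law, $\mathcal B(\bar d\mid X_1)\le b$ almost surely. A regime is *universally feasible* if $\mathcal B(d\mid x)\le b$ for every $x$ and every law.

Safety permits averaging over the training sample. Our learner will not need this allowance, since each regime it outputs is universally feasible.

### 2.2. Budget Regimes

Choose any Borel treatment probabilities $p_t(a\mid h)$, such as the angle-based softmax probabilities of Lei and Qu. Also choose Borel *allowances* $\theta_t(h,a)\in[0,\infty)^M$, with $\theta_t(h,a)\ge\mathbf 1$ for $a\ne0$. The associated *budget regime* starts with balance $\Theta_0=b$ and proceeds as follows at stage $t$.

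1. Compute $c_t=\sum_a p_t(a\mid H_t)\theta_t(H_t,a)$. Let $\alpha_t$ be the largest number in $[0,1]$ with $\alpha_tc_t\le\Theta_{t-1}$.
2. With probability $1-\alpha_t$, *discontinue*: set the balance to zero and give treatment 0 from now on.
3. Otherwise, draw $A_t$ from $p_t(\cdot\mid H_t)$ and set $\Theta_t=\theta_t(H_t,A_t)-Z_t$.

### 2.3. Oracle and Distribution-Free Targets

We compare the suprema of $S(q,d)$ and $Q_\tau(d)$ over three classes.

| Target | Constraint | Optimal values |
|---|---|---|
| Population oracle | $\mathbb E^dZ\le b$ under the true law | $S^{\rm pop}(q),\ Q^{\rm pop}_\tau$ |
| Conditional oracle | $\mathcal B(d\mid X_1)\le b$ a.s. under the true law | $S^{\rm cond}(q),\ Q^{\rm cond}_\tau$ |
| Distribution-free | $d$ is universally feasible | $S^{\rm df}(q),\ Q^{\rm df}_\tau$ |

The first is the target of Lei and Qu, with randomization allowed. Clearly $S^{\rm df}\le S^{\rm cond}\le S^{\rm pop}$.

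### 2.4. Estimation and Algorithm

On each history space, fix a countable algebra generating the Borel sets. List as $d^1,d^2,\dots$ the budget regimes whose probabilities and allowances are rational-valued simple functions over these algebras. Put
$$
\hat S(q,d)=\frac1n\sum_{i=1}^n\mathbb 1\{U^{(i)}>q\}\prod_{t=1}^T\frac{d_t(A_t^{(i)}\mid H_t^{(i)})}{\pi_t(A_t^{(i)}\mid H_t^{(i)})},
\qquad
\epsilon_n=\pi_{\min}^{-T}\sqrt{\frac{\log\{2(T+2)n^3\}}{2n}}.
$$

**Algorithm 1.** Among pairs with $j\le n$, $q\in[-1,T]\cap n^{-1}\mathbb Z$ and $\hat S(q,d^j)>1-\tau+\epsilon_n$, select one with the largest $q$ and return $d^j$. Return $d^1$ if there is no such pair.

## 3. Theory

***Characterization and Attainment.*** Budget regimes capture everything that a safe learner can do.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *Every budget regime is universally feasible. Under any given law, every universally feasible regime has the same trajectory distribution as some budget regime.*
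2. *If $X_1$ is atomless under $P$, the averaged regime of every safe learner is universally feasible. Hence $\mathbb E S(q,\hat d)\le S^{\rm df}(q)$ for all $n$ and $q$.*
3. *Algorithm 1 is safe for every $n$. Under every law, it satisfies $Q_\tau(\hat d)\to Q^{\rm df}_\tau$ in probability as $n\to\infty$.*

The guarantee in part 1 does not use the training data. It therefore survives unmeasured confounding, misspecified propensities and a change of population.

***Worst-Case Cost.*** The next bound needs no further assumption.

**Theorem 2.** *For every law, horizon and threshold,*
$$
S^{\rm df}(q)\ge\frac{b_*}{b_*+1}\cdot\frac{S^{\rm pop}(q)^2}{2M}.
$$
*Conversely, let $\bar s\in(0,1]$, $T\ge2$ and $b_m=\bar sT/(2M)$ for all $m$. Some law with atomless $X_1$ has*
$$
S^{\rm pop}(0)=S^{\rm cond}(0)=\bar s,\qquad S^{\rm df}(0)\le\frac{T}{T-1}\cdot\frac{\bar s^2}{2M}.
$$

The bounds agree as $T\to\infty$. In the extremal law, the burden needed for a response is unpredictable at the scale of the whole budget. Mixing reduces the cost greatly.

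***Exact Cost over a Long Horizon.*** The following assumptions concern only the law at which performance is evaluated. Safety is still required under all laws.

**Assumption 2 (Mixing).** The distribution of $X_1$ is atomless, and $O_t$ has distribution $P(\cdot\mid X_t,A_t)$ given the past. For some probability measure $\mu$ and constants $0<c_0\le C_0$,
$$
c_0\mu\le P(X_{t+1}\in\cdot\mid x,a)\le C_0\mu\qquad\text{for all }x,a.
$$

For a stationary randomized rule $\phi(a\mid x)$, let $\bar U(\phi)$ and $\bar Z(\phi)$ be the stationary means of $U_t$ and $Z_t$. The long-run benefit-risk frontier is
$$
V(\rho)=\sup\{\bar U(\phi):\bar Z(\phi)\le\rho\},\qquad\rho\in[0,\infty)^M.
$$
It is nondecreasing. It is also concave, because stationary state-treatment distributions form a convex set. Fix $\beta\in(0,\infty)^M$ and set
$$
b=T\beta,\qquad s=1-\tau,\qquad r=\beta/s.
$$

For a price vector $\lambda$, Assumption 2 gives a constant $g$ and a bounded function $\chi$ satisfying the optimality equation (see Section S.3)
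$$
g+\chi(x)=\max_a\mathbb E\{U_t-\lambda^\top Z_t+\chi(X_{t+1})\mid X_t=x,A_t=a\}.\tag{1}
$$
Let $a^*(x)$ be the smallest maximizer. Let $\sigma^2(x,a)$ be the conditional variance of $U_t-\lambda^\top Z_t+\chi(X_{t+1})$, and let $\sigma^2$ be its stationary mean under $a^*$. Then $\sigma\sqrt T$ is the asymptotic standard deviation of the *net benefit* $U-\lambda^\top Z$ under $a^*$.

**Assumption 3 (Regular frontier).** The function $V$ is differentiable at $r$, with gradient $\lambda\ne0$. For this $\lambda$, the maximizer in (1) is unique for $\mu$-almost every $x$, and $\sigma>0$.

Write $\kappa=\lambda^\top r>0$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Fix $y\in\mathbb R$, put $q_T=TV(r)+y\sqrt T$, and let $T\to\infty$.*

1. ***Oracles.*** *Both $S^{\rm pop}(q_T)$ and $S^{\rm cond}(q_T)$ equal*
$$
s\Big(1-\frac{y}{\kappa\sqrt T}\Big)+o(T^{-1/2}).
$$
*Hence both oracle quantiles equal $TV(r)+o(\sqrt T)$.*

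2. ***Distribution-free control.*** *We have*
$$
S^{\rm df}(q_T)=s\Big(1-\frac{y+2\sigma}{\kappa\sqrt T}\Big)+o(T^{-1/2}),
$$
*and hence*
$$
\boxed{\,Q^{\rm df}_\tau=TV(r)-2\sigma\sqrt T+o(\sqrt T).\,}
$$

3. ***Subgroups of fixed size.*** *For each $\eta>0$ there is $\gamma>0$ such that the following holds for all large $T$ and every $n$. Suppose a learner satisfies $\mathbb E^{\bar d}(Z\mid X_1\in\mathcal G)\le b$ for every law and every set $\mathcal G$ of probability at least $\gamma$. Then*
$$
Q_\tau(\bar d)\le TV(r)-(2\sigma-\eta)\sqrt T.
$$
*If instead $\hat d$ meets each such constraint with probability at least $1-\delta$, then $Q_\tau(\hat d)$ obeys this bound with probability at least $1-2\delta$.*

4. ***Hard caps.*** *Every regime with $Z\le b$ almost surely has $Q_\tau(d)\le TV(r)-\tau\kappa T+O(\sqrt T)$. This includes every deterministic universally feasible regime.*

The constant has the following interpretation. In units of $\sigma\sqrt T$, a patient's surplus over the target moves like a Brownian motion. At time $uT$, only a fraction $1-u$ of the budget remains to be staked. Buying surplus by lottery then costs $1/(1-u)$ times its baseline price.

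The best strategy keeps the surplus above $\sqrt{1-u}$, which is one standard deviation of the remaining noise. The initial reserve costs one unit, and all later lotteries together cost one more in expectation. The marginal price of surplus under this strategy is a martingale. Used as a likelihood ratio, it defines a hidden subgroup that forces every safe learner to pay the same amount.

**Example.** Let the $X_t$ be independent and uniform on $[0,1]$. Treatment 0 gives zero outcome and risk. Treatment 1 gives independent $U_t\sim{\rm Bernoulli}(X_t)$ and $Z_t\sim{\rm Bernoulli}(1/2)$. Then $V(\rho)=2\rho-2\rho^2$ on $[0,1/2]$. For $\beta=(1-\tau)/4$, we have $\lambda=1$ and $\sigma^2=15/64$, so
$$
Q^{\rm df}_\tau=\tfrac38T-\tfrac14\sqrt{15T}+o(\sqrt T).
$$

***Persistent Heterogeneity and Estimated Models.*** The same constant applies when baseline characteristics have lasting effects.

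**Corollary 1.** *Suppose $X_1$ determines one of finitely many types, with probabilities $f_j$. Suppose type $j$ satisfies Assumptions 2–3 with $s$ replaced by $s_j\in(0,1)$, where $\sum_jf_js_j=1-\tau$ and $V_j(\beta/s_j)$ is the same for all $j$. Then*
$$
Q^{\rm cond}_\tau-Q^{\rm df}_\tau=2\sqrt T\,\frac{\sum_j(f_js_j/\kappa_j)\sigma_j}{\sum_jf_js_j/\kappa_j}+o(\sqrt T).
$$

The weights in Algorithm 1 grow exponentially in $T$. A working model avoids this without putting safety at stake.

**Corollary 2.** *Suppose Assumptions 1–3 hold. Suppose that, with probability tending to one, the baseline distribution and all kernels of an estimated law are within a known total variation distance $\varepsilon_T=o(T^{-3/2})$ of the true ones. Then a learner that outputs only budget regimes attains*
$$
Q_\tau(\hat d)=TV(r)-2\sigma\sqrt T+o_P(\sqrt T).
$$

A sample size polynomial in $T$ therefore suffices in any model that can be estimated in this distance at a polynomial rate. A wrong model can reduce efficacy, but it cannot cause a constraint violation.

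## 4. Discussion

Sequential observation of side effects can replace smoothness assumptions on conditional risk. In regular mixing models, protection at every baseline profile is free to first order and costs two standard deviations at second order.

The results have limits. They require a known risk-free option and observed, bounded risks. With few stages or small budgets the guarantee can be expensive, and Theorem 1 shows that this expense is unavoidable. Our selection rules establish statistical attainability, and we make no claim about their running time. We also do not determine the exact cost for a fixed subgroup probability $\gamma$.

Expected risk here includes the lotteries, so a patient who wins them may exceed the tolerance. There is also a concern with the quantile objective itself. Section S.4 shows that every regime within $O(\sqrt T)$ of the population oracle spends a vanishing share of its priced risk on a fraction $\tau$ of patients. Applications in which this is unacceptable need an additional constraint on that lower tail.

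## 5. Significance Statement

A treatment strategy can be safe on average and still place too much risk on some patients. We show how to limit expected harm for every patient profile by tracking each patient's own side effects, even if the model used to choose treatments is wrong. For long courses of treatment, we calculate the smallest loss of benefit that this protection requires.

## Supplementary Material

### S.1. Proof of Theorem 1

*Proof of part 1.* Under any law, the balance of a budget regime is nonnegative. Moreover, $\Theta_t+\sum_{i\le t}Z_i$ is a coordinatewise supermartingale starting at $b$. This proves universal feasibility.

Conversely, let $d$ be universally feasible. Set $\vartheta_{T+1}=0$ and define, coordinatewise,
$$
\theta_t(h,a)=\sup_o\{z+\vartheta_{t+1}(h,a,o)\},\qquad
\vartheta_t(h)=\sum_a d_t(a\mid h)\theta_t(h,a).
$$
The supremum is over all responses $o=(u,z,x')$ allowed after treatment $a$. These functions are bounded by $T$, and $\theta_t(h,a)\ge\mathbf 1$ for $a\neq0$.

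Fix $x$ and a coordinate $m$. Choose a nearly maximizing response after each of the finitely many treatment sequences starting from $x$. This defines deterministic kernels under which the $m$th expected risk is arbitrarily close to $\vartheta_{1,m}(x)$. Hence $\vartheta_1\le b$. The budget regime with these allowances and $p=d$ therefore has $\alpha_t=1$ throughout, and equals $d$.

The allowances are upper semianalytic, since that class is closed under sums, multiplication by nonnegative Borel functions and partial suprema (Bertsekas and Shreve, 1978, Chapter 7). They are thus universally measurable. Replace them by Borel versions outside a null set of the training distribution. By positivity, this set is null under every regime.

*Proof of part 2.* Fix $x$ and arbitrary response kernels $P'$. Modify $P$ by moving mass $\epsilon$ to $X_1=x$ and using $P'$ on histories starting there. Since $x$ is not an atom of $P$, the distribution of the sample changes by at most $n\epsilon$ in total variation. Safety at the new atom gives
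$$
\mathbb E_P\,\mathcal B^{P'}(\hat d\mid x)\le b+nT\epsilon\mathbf 1.
$$
Let $\epsilon\downarrow0$.

*Proof of part 3.* Safety follows from part 1. We next show that the $d^j$ approximate every universally feasible regime in total variation under $P$.

Take the representation above and add $\epsilon\mathbf 1$ to every allowance. Only $\alpha_1$ can change, and it remains at least $b_*/(b_*+\epsilon)$. All costs $c_t$ are now at least $\epsilon\mathbf 1$. Hence the probability of assigning the treatments along a given trajectory is continuous in the finitely many values $p_t(a\mid H_t)$ and $\theta_t(H_t,a)$.

Approximate these functions in probability by the rational simple functions of Section 2.4. The inverse-propensity weights are bounded and converge in probability, so the trajectory distributions converge in total variation. Then let $\epsilon\downarrow0$.

Finally, Hoeffding's inequality shows that, with probability at least $1-1/n$, we have $|\hat S-S|\le\epsilon_n$ for all of the at most $(T+2)n^2$ candidate pairs. On this event, $Q_\tau(\hat d)$ is at least the selected threshold. If $-1<q<Q^{\rm df}_\tau$, some fixed $j$ has $S(q,d^j)>1-\tau$. The selected threshold is therefore at least $q-1/n$ for large $n$. Since $Q_\tau(\hat d)\le Q_\tau^{\rm df}$ always, the result follows. ∎

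### S.2. Proof of Theorem 2

*Step 1: The general bound.* Let $\mathbb E^dZ\le b$. Let $z_m(u)$ be the $(1-u)$th quantile of the $m$th coordinate of $Z$ under $d$.

Admit a patient with probability $b_*/(b_*+1)$, and otherwise discontinue. Draw $u$ uniformly on $(0,1)$. Follow $d$ until some accumulated risk exceeds its threshold $z_m(u)$, and then discontinue.

Under any law, an admitted patient has expected $m$th risk at most $\int_0^1z_m(u)\,du+1\le b_m+1$. The regime is thus universally feasible. Under the true law, the probability of an interruption given $u$ is at most $Mu$. The success probability is therefore at least
$$
\frac{b_*}{b_*+1}\int_0^1\{S(q,d)-Mu\}_+\,du=\frac{b_*}{b_*+1}\cdot\frac{S(q,d)^2}{2M}.
$$

*Step 2: The extremal law.* Let $X_1$ be atomless and uninformative. Stage 1 has zero outcome and risk. It reveals whether the patient is curable, which has probability $\bar s$, and an independent uniform attribute $m$. Each later active treatment adds one to risk $m$.

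A curable patient has a hidden number $k$, uniform on $\{1,\dots,T-1\}$, and gains outcome one at the $k$th such treatment. All other outcomes are zero. Treating curable patients until they respond gives success probability $\bar s$, which is maximal, and conditional risk $\bar sT/(2M)$ in each coordinate.

Now fix a universally feasible regime and an attribute $m$. Consider the law under which everyone is declared curable with attribute $m$ but nobody responds. Let $w_k$ be the probability of at least $k$ active treatments after stage 1. Feasibility gives $\sum_kw_k\le b_m$.

Under the true law, a curable patient with attribute $m$ and hidden number $k$ succeeds with probability $w_k$. Averaging gives $S(0,d)\le\bar sb_m/(T-1)$. ∎

### S.3. Auxiliary Lemmas

From now on Assumptions 1–3 hold. Constants $c,C>0$ do not depend on $T$, the regime or the initial state.

For bounded $f(x,a,o)$, the map
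$$
\chi\mapsto\max_a\mathbb E\{f+\chi(X_{t+1})\mid x,a\}-c_0\mu(\chi)
$$
is a sup-norm contraction with modulus $1-c_0$. Its fixed point solves (1) when $f=u-\lambda^\top z$.

Replacing the maximum by an average over a stationary rule $\phi$ gives a solution of the Poisson equation, bounded uniformly in $\phi$. Thus, under $\phi$, centered partial sums of $f$ differ by at most $C$ from a martingale with bounded increments. Their means are $O(1)$. By the maximal Azuma inequality, their maximum over $k$ stages, divided by $\sqrt k$, has uniformly sub-Gaussian tails.

Let $\Delta(x,a)\ge0$ be the gap between the maximum in (1) and the value of treatment $a$. Let $\xi_t$ be $U_t-\lambda^\top Z_t+\chi(X_{t+1})$ minus its conditional mean given $(X_t,A_t)$. Put
$$
N_t=\sum_{i\le t}\xi_i,\qquad D_t=\sum_{i\le t}\Delta(X_i,A_i),\qquad R_t=\sum_{i\le t}\lambda^\top Z_i.
$$
Under every regime, $N$ is a martingale with bounded increments and predictable variation $\langle N\rangle_t=\sum_{i\le t}\sigma^2(X_i,A_i)$. Telescoping gives
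$$
\sum_{i\le t}U_i-R_t-tg=N_t-D_t+\chi(X_1)-\chi(X_{t+1}).\tag{2}
$$

**Lemma S.1 (Stability).** *We have $g=V(r)-\kappa$. Let*
$$
\Omega_T=\max_{t\le T}\big\{|R_t-\kappa t|+|\langle N\rangle_t-\sigma^2t|\big\}.
$$
*For each $\epsilon>0$ there is $C_\epsilon$ such that, under every regime,*
$$
\mathbb E(\Omega_T-C_\epsilon D_T)_+\le\epsilon T+C\sqrt T.
$$

*Proof.* By (2), $\bar U(\phi)-\lambda^\top\bar Z(\phi)=g-\bar\Delta(\phi)$, where $\bar\Delta$ is the stationary mean gap. So $g$ is the maximum of the left side. Concavity of $V$ bounds it by $V(r)-\kappa$. Rules nearly attaining $V(r)$ give the reverse inequality, since $\lambda\ge0$.

Let $f$ be bounded, with stationary mean $f^*$ under $a^*$. Use the Poisson equation for $a^*$. Under any regime, $\sum_{i\le t}(f_i-f^*)$ equals a martingale with bounded increments, plus an error of at most $C+C\,\#\{i\le T:A_i\ne a^*(X_i)\}$.

This count is at most $D_T/\eta+\#\{i\le T:X_i\in\mathcal N_\eta\}$, where $\mathcal N_\eta$ is the set on which some treatment other than $a^*(x)$ has gap below $\eta$. The last count has mean at most $1+C_0T\mu(\mathcal N_\eta)$, and $\mu(\mathcal N_\eta)\to0$ as $\eta\downarrow0$. Doob's inequality gives
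$$
\mathbb E\Big(\max_{t\le T}\Big|\sum_{i\le t}(f_i-f^*)\Big|-C_\epsilon D_T\Big)_+\le\epsilon T+C\sqrt T.\tag{3}
$$

It remains to check that $\lambda^\top\bar Z(a^*)=\kappa$. Take rules with $\bar Z(\phi)\le r$ and $\bar U(\phi)\to V(r)$. The nonnegative quantities $\bar\Delta(\phi)$ and $\lambda^\top\{r-\bar Z(\phi)\}$ sum to $V(r)-\bar U(\phi)$, so both tend to zero. Applying (3) to these rules, dividing by $T$ and letting $T\to\infty$, shows that $\bar Z(\phi)\to\bar Z(a^*)$. ∎

For a standard Brownian motion $B$ and $0\le u<1$, define
$$
\Lambda_u=\sup_{v\le u}\big(\sqrt{1-v}-1-B_v\big),\qquad W_u=1+B_u+\Lambda_u,\tag{4}
$$
$$
F(u,w)=\frac1{\sqrt{1-u}}\exp\Big\{\frac12-\frac{w^2}{2(1-u)}\Big\},\qquad L_u=-F_w(u,W_u).
$$

**Lemma S.2 (The constant 2).** *The process $L$ is a martingale with $L_0=1$, $dL_u=-F_{ww}(u,W_u)\,dB_u$ and $0<L_u\le1/(1-u)$. Moreover,*
$$
\mathbb E\int_0^1\frac{d\Lambda_u}{1-u}=1,\qquad\lim_{u\uparrow1}\mathbb E(-L_uB_u)=2.
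$$

*Proof.* Put $x=W_u/\sqrt{1-u}\ge1$. Then $L_u=xe^{(1-x^2)/2}/(1-u)$, which gives the bounds. The process $\Lambda$ increases only when $x=1$. There, $F_{ww}=0$ and $L_u=1/(1-u)$.

Both $F$ and $F_w$ are annihilated by $\partial_u+\tfrac12\partial_w^2$. Itô's formula gives the equation for $L$ and
$$
dF(u,W_u)=-L_u\,dB_u-\frac{d\Lambda_u}{1-u}.
$$
Since $L$ is bounded on compact subintervals of $[0,1)$, it is a martingale, and
$$
\mathbb E(L_u\Lambda_u)=\mathbb E\int_0^uL_v\,d\Lambda_v=\mathbb E\int_0^u\frac{d\Lambda_v}{1-v}=1-\mathbb EF(u,W_u).
$$
Using $-B_u=1+\Lambda_u-W_u$, we obtain
$$
\mathbb E(-L_uB_u)=2-\mathbb E\{F(u,W_u)+L_uW_u\}.
$$
The quantity in braces equals
$$
\sqrt{1-u}\,(x+x^{-1})L_u=(1-u)^{-1/2}(1+x^2)e^{(1-x^2)/2}.
$$
When $x\le(1-u)^{-1/4}$, the first form is at most $2(1-u)^{1/4}L_u$. For larger $x$, the second form tends to zero uniformly. As $\mathbb EL_u=1$, the expectation tends to zero, which proves both claims. ∎

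We also use two standard limit theorems.

- **(F1)** Martingales starting at zero converge weakly to standard Brownian motion if their jumps tend to zero uniformly and their predictable variation at each time $u$ tends to $u$ in probability (Ethier and Kurtz, 1986, Theorem 7.1.4).
- **(F2)** Let $B^T$ be martingales with uniformly bounded second moments, and let $\Phi^T$ be adapted and càdlàg. If $(\Phi^T,B^T)\Rightarrow(\Phi,B)$ in the Skorokhod topology, then $\int\Phi^T_-\,dB^T\Rightarrow\int\Phi_-\,dB$ jointly with this pair (Kurtz and Protter, 1991, Theorem 2.2).

### S.4. Proof of Theorem 3: Upper Bounds

Take any sequence of regimes satisfying
$$
\mathbb ER_T\le\lambda^\top b=s\kappa T.\tag{5}
$$
Put $I=\mathbb 1\{U>q_T\}$ and $s_T=\mathbb EI$. Passing to a subsequence, we may assume $s_T\ge s-O(T^{-1/2})$, since otherwise there is nothing to prove.

*Step 1: Success is determined early.* By (2) and $g=V(r)-\kappa$,
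$$
R_T\ge\kappa T+y\sqrt T-N_T+D_T-C\qquad\text{on }\{I=1\}.\tag{6}
$$
Therefore
$$
s\kappa T\ge s_T(\kappa T+y\sqrt T)-\mathbb E(IN_T)+\mathbb E(ID_T)+\mathbb E\{(1-I)R_T\}-C.\tag{7}
$$
Since $\mathbb EN_T^2\le CT$, it follows that
$$
s_T=s+O(T^{-1/2}),\qquad\mathbb E(ID_T)+\mathbb E\{(1-I)R_T\}=O(\sqrt T).
$$
Lemma S.1 now gives $\mathbb E(I\Omega_T)=o(T)$.

Fix $\epsilon\in(0,1/2)$. Let $t_0=\lfloor\epsilon T\rfloor$ and $J=\mathbb 1\{R_{t_0}>\kappa\epsilon T/2\}$. The last two bounds imply $\mathbb P(I\ne J)\to0$. By Cauchy–Schwarz, $\mathbb E(|I-J|\,|N_T|)=o(\sqrt T)$. Also,
$$
|\mathbb E(JN_T)|=|\mathbb E(JN_{t_0})|\le C\sqrt{\epsilon T}.
$$
As $\epsilon$ is arbitrary, $\mathbb E(IN_T)=o(\sqrt T)$. Substitution in (7) proves the upper bound in part 1.

*Step 2: A least favorable law.* Keep $\epsilon$ fixed, put $T'=T-t_0$, and define
$$
B^T_u=\frac{N_{t_0+\lfloor uT'\rfloor}-N_{t_0}}{\sigma\sqrt{T'}},\qquad0\le u\le1-\epsilon.
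$$
Conditionally on $J=1$, this is a martingale. It converges to Brownian motion by Step 1 and (F1). Define $W^T$ from $B^T$ by (4), and set
$$
L^T_u=1-\int_0^uF_{ww}(v,W^T_{v-})\,dB^T_v.
$$
The map (4) is continuous in the uniform norm, and $F_{ww}$ is bounded and Lipschitz for $u\le1-\epsilon$. By (F2), $(B^T,L^T)\Rightarrow(B,L)$ conditionally on $J=1$. The jumps of $L^T$ are bounded by some deterministic $a_T=O(T^{-1/2})$.

Define $\ell_t=1$ for $t\le t_0$, and for all $t$ if $J=0$. If $J=1$, let $\ell_{t_0+k}$ follow $L^T_{k/T'}$ up to time $t_1=t_0+\lfloor(1-\epsilon)T'\rfloor$ and then stay constant. Freeze it earlier at the first $t\ge t_0$ with
$$
\ell_t\le a_T\qquad\text{or}\qquad(\ell_t+a_T)\max\Big\{1-\frac{R_t}{\kappa T},\frac\epsilon2\Big\}>1.
$$
Since $R_t$ is nondecreasing, every trajectory satisfies
$$
0<\ell_t\le2/\epsilon,\qquad\ell_TR_T\ge\kappa T(\ell_T-1).\tag{8}
$$

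Given $J=1$, early freezing has probability tending to zero. Indeed, at $t=t_0+uT'$ we have $1-R_t/(\kappa T)=(1-\epsilon)(1-u)+o_P(1)$ uniformly, and $(1-\epsilon)(1-u)\ge\epsilon/2$. The limit $L$ is continuous and positive, with $L_u(1-\epsilon)(1-u)\le1-\epsilon$.

Each $\ell_t$ is a function of the history that does not depend on the regime. Its increment is $\xi_t$ times a function of $H_t$. Hence $(\ell_t/\ell_{t-1})P(do\mid X_t,A_t)$ are the response kernels of a law $P^\ell$, with the same baseline distribution as $P$. A universally feasible regime is feasible under $P^\ell$, so
$$
\mathbb E(\ell_TR_T)\le s\kappa T.\tag{9}
$$

*Step 3: The cost of this constraint.* Use (6) when $I=1$ and (8) when $I=0$. Since $\mathbb E\ell_T=1$, inequality (9) gives
$$
s\kappa T\ge s_T\kappa T+\mathbb E\{I\ell_T(y\sqrt T-N_T)\}-C.
$$
As $\ell_T$ is bounded, replacing $I$ by $J$ changes the expectation by $o(\sqrt T)$. The martingale property gives $\mathbb E(J\ell_T)=\mathbb EJ\to s$ and
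$$
\mathbb E(J\ell_TN_T)=\mathbb E(JN_{t_0})+\mathbb E\{J\ell_{t_1}(N_{t_1}-N_{t_0})\}.
$$
The first term is at most $C\sqrt{\epsilon T}$ in absolute value. By Step 2 and uniform integrability, the second equals
$$
s\sigma\sqrt{(1-\epsilon)T}\,\{\mathbb E(L_{1-\epsilon}B_{1-\epsilon})+o(1)\}.
$$
Lemma S.2 therefore yields
$$
s_T\le s\Big\{1-\frac{y+2\sigma-\iota(\epsilon)}{\kappa\sqrt T}\Big\}+o(T^{-1/2}),\tag{10}
$$
where $\iota(\epsilon)\to0$ as $\epsilon\downarrow0$. This proves the upper bound in part 2. Because the sequence was arbitrary, (10) holds uniformly over regimes satisfying (5) and (9).

*Step 4: Hiding the subgroup.* Given $\eta$, choose $\epsilon$ with $\iota(\epsilon)<\eta$ and an integer $k>2/\epsilon$. Put $\gamma=1/k$. The positive martingale $\ell'_t=(k-\ell_t)/(k-1)$ defines a second law, and
$$
\gamma\ell_T+(1-\gamma)\ell'_T=1.\tag{11}
$$
Fix $T$ and $n$. Partition the baseline space into $kn'$ cells of equal probability, and let $\mathcal G$ be the union of $n'$ cells chosen at random. Use the kernels of $P^\ell$ on $\mathcal G$ and those of $P^{\ell'}$ elsewhere. Let $n'\to\infty$.

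The training patients fall in distinct cells with probability tending to one, and their membership labels converge to independent Bernoulli$(\gamma)$ variables. By (11), the distribution of the sample converges in total variation to its distribution under $P$.

Given the sample and its labels, the remaining cells of $\mathcal G$ are a simple random sample of the unvisited cells. The priced risk of $\hat d$ on $\mathcal G$ is an average of $n'$ bounded cell means. By Chebyshev's inequality, it differs from $\mathbb E^{\hat d}_P(\ell_TR_T)$ by $o_P(1)$.

The constraint on $\mathcal G$ thus implies (9) for $\bar d$, and the constraint on the whole population implies (5). For a high-probability learner, both hold for $\hat d$ with probability at least $1-2\delta$. Taking $y=-2\sigma+\eta$ in (10) proves part 3.

*Step 5: Hard caps.* If $Z\le b$, then (2) gives $U\le TV(r)-\tau\kappa T+N_T+C$. Chebyshev's inequality gives the bound in part 4. Any trajectory compatible with a deterministic regime occurs with probability one under some deterministic law. Such a regime is therefore universally feasible only if $Z\le b$ always. ∎

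### S.5. Proof of Theorem 3: Attainment

*Step 1: An auxiliary process in which every lottery is won.* Fix $\eta>0$; constants may depend on $\eta$ and $y$. Define the reserve
$$
\Psi_t=\sigma\sqrt T\big\{(1-t/T)^{1/2}+\eta(1-t/T)^{1/4}\big\}.
$$
Start with balance $\Theta_0=(T+k_0)r$, where $\kappa k_0=y\sqrt T+\Psi_0$.

In this section, let $n_j=\lceil2^{-j}T\rceil$ and $t_j=T-n_j$. Block $j$ consists of stages $t_j+1,\dots,t_{j+1}$. The blocks end at $t^*$, the first $t_j$ with $n_j\le T^{1/4}$.

In block $j$, put $\rho_j=\Theta_{t_j}/n_j$ and use a stationary rule $\phi_j$ with
$$
\bar Z(\phi_j)\le\rho_j,\qquad\bar U(\phi_j)\ge V(\rho_j)-1/T.
$$
Step 2 shows that $\rho_j$ stays near $r$. Since $V$ is Lipschitz there, rounding $\rho_j$ down to a fine finite grid makes this choice measurable.

At stage $t$, debit $Z'_t=Z_t+\rho_j-\bar Z(\phi_j)\ge Z_t$. Define the net gain, the cumulative top-up and the balance by
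$$
\Sigma_t=\sum_{i\le t}(U_i-\lambda^\top Z'_i-g),\qquad
\Gamma_t=\max_{0\le i\le t}(\Psi_i-\Psi_0-\Sigma_i),\qquad
\Theta_t=\Theta_0-\sum_{i\le t}Z'_i+\frac{\Gamma_t}{\kappa}r.
$$
These definitions imply
$$
\sum_{i\le t}U_i+\lambda^\top\Theta_t+(T-t)g-q_T=\Psi_0+\Sigma_t+\Gamma_t\ge\Psi_t.\tag{12}
$$

*Step 2: The balance stays on schedule.* Let
$$
\zeta_j=1+n_j^{-1/2}\max_{t_j<t\le t_{j+1}}\Big|\sum_{t_j<i\le t}\big\{(U_i,Z_i)-(\bar U(\phi_j),\bar Z(\phi_j))\big\}\Big|.
$$
By Section S.3, the $\zeta_j$ have uniformly sub-Gaussian tails. The event $\mathcal E=\{\max_j\zeta_j\le\log T\}$ therefore fails with probability smaller than every power of $1/T$.

After a block violating this bound, and after $t^*$, let the auxiliary process use $a^*$ with $Z'_t=Z_t$. All cumulative quantities are $O(T)$, so $\mathcal E^c$ is negligible in the moment bounds below.

Put $e_j=|\rho_j-r|$. The stationary drift of $\Sigma$ in block $j$ is $-\delta_j$, where
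$$
0\le\delta_j=\bar\Delta(\phi_j)+\lambda^\top\{\rho_j-\bar Z(\phi_j)\}
=g+\lambda^\top\rho_j-\bar U(\phi_j)\le\omega(e_j)e_j+1/T.
$$
Here $\omega$ is nondecreasing with $\omega(0+)=0$, by differentiability of $V$. Since $\Psi$ decreases, within block $j$ we have
$$
|\Gamma_t-\Gamma_{t_j}|\le\max_{t_j\le i\le t}|\Sigma_i-\Sigma_{t_j}|\le C\sqrt{n_j}\,\zeta_j+n_j\delta_j.\tag{13}
$$
The debits have stationary mean $\rho_j$, and $T-t\ge n_j/2$. Hence
$$
\Big|\frac{\Theta_t}{T-t}-r\Big|\le\{1+C\omega(e_j)\}e_j+\frac{C\zeta_j}{\sqrt{n_j}}.
$$
We have $e_0=O(T^{-1/2})$ and $n_{j+1}\le0.6\,n_j$ for large $T$. As long as $C\omega(e_i)\le0.1$ for $i<j$, iteration gives
$$
\sqrt{n_j}\,e_j\le C\Big(1+\sum_{i<j}0.9^{\,j-i}\zeta_i\Big).\tag{14}
$$
On $\mathcal E$, this bounds $e_j$ by $CT^{-1/8}\log T$, which closes the induction. Consequently, uniformly in $t\le t^*$ and $j$,
$$
\Theta_t=(T-t)\{r+o(1)\}\ \text{ on }\mathcal E,\qquad\|n_j\delta_j\|_5=o(\sqrt{n_j}).\tag{15}
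$$
Here $\|\cdot\|_5$ is the $L^5$ norm, and the second statement uses (14) and the bounded moments of $\zeta_i$.

Since $\Psi_{t^*}\ge cT^{5/16}$ and $T-t^*\le T^{1/4}$, equations (12) and (15) show that $\sum_{i\le t^*}U_i>q_T$ on $\mathcal E$.

*Step 3: The total cost of the top-ups.* We claim that
$$
\mathcal C_T=\sqrt T\sum_{t\le t^*}\frac{\Gamma_t-\Gamma_{t-1}}{T-t}
\qquad\text{satisfies}\qquad\limsup_T\mathbb E\,\mathcal C_T\le\sigma.\tag{16}
$$
By (2), $\Sigma_t=N_t-D'_t+O(1)$, where $D'_t=D_t+\sum_{i\le t}\lambda^\top(Z'_i-Z_i)$ is nondecreasing and at least $D_t$. By (15),
$$
\mathbb ED'_T\le\sum_j\{\mathbb E(n_j\delta_j)+C\}=o(\sqrt T).\tag{17}
$$
Lemma S.1 and (F1) show that $\Sigma_{\lfloor uT\rfloor}/(\sigma\sqrt T)\Rightarrow B_u$. Hence $\Gamma_{\lfloor uT\rfloor}/(\sigma\sqrt T)$ converges, on compact subintervals of $[0,1)$, to
$$
\Lambda^\eta_u=\sup_{v\le u}\{\sqrt{1-v}-1-B_v-\varphi(v)\},\qquad\varphi(v)=\eta\{1-(1-v)^{1/4}\}.
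$$
Because $\varphi$ is nondecreasing, $\Lambda^\eta_u\ge\Lambda_u-\varphi(u)$. For $u<u'$, we also have $\Lambda^\eta_{u'}\le\max\{\Lambda^\eta_u,\Lambda_{u'}-\varphi(u)\}$. Together these give $d\Lambda^\eta\le d\Lambda$.

The contribution of any fixed number of initial blocks to $\mathcal C_T$ is uniformly integrable by (13) and (15). By integration by parts, it is a continuous functional of the rescaled $\Gamma$. Its limiting mean is therefore at most $\sigma\,\mathbb E\int_0^1d\Lambda_u/(1-u)=\sigma$.

For the later blocks, let $\Xi_j=\max_{t_{j-1}\le t\le t_{j+1}}|\Sigma_t-\Sigma_{t_{j-1}}|$. Then $\|\Xi_j\|_5\le C\sqrt{n_j}$, while the reserve falls by $\Psi_{t_{j-1}}-\Psi_{t_j}\ge c2^{j/4}\sqrt{n_j}$. The definition of $\Gamma$ gives
$$
\mathbb E(\Gamma_{t_{j+1}}-\Gamma_{t_j})\le\mathbb E\big(\Xi_j-c2^{j/4}\sqrt{n_j}\big)_+
\le\frac{\mathbb E\,\Xi_j^5}{(c2^{j/4}\sqrt{n_j})^4}\le C2^{-j}\sqrt{n_j}.
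$$
Block $j$ thus contributes at most $C2^{-j/2}$ to $\mathbb E\,\mathcal C_T$, uniformly in $T$. This is summable, which proves (16).

*Step 4: Paying by fair lotteries.* Admit the patient with probability $sT/(T+k_0)$, which is below one for large $T$. This raises the balance fairly from $b=sTr$ to $\Theta_0$.

Follow the auxiliary process. After stage $t$, continue with the largest probability $\alpha_t\le1$ such that $\alpha_t\Theta_t\le\Theta_{t-1}-Z'_t$. Discontinue after a lost lottery, after a block with $\zeta_j>\log T$, after $t^*$, or whenever the balance cannot cover the largest possible next debit.

Under every law, the balance stays nonnegative and the balance plus accumulated risk is a supermartingale. The regime is therefore universally feasible.

On $\mathcal E$, equation (15) shows that the balance never runs short and that
$$
1-\alpha_t\le\{1+o(1)\}\frac{\Gamma_t-\Gamma_{t-1}}{\kappa(T-t)}.
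$$
Using $\prod_t\alpha_t\ge1-\sum_t(1-\alpha_t)$ and (16), the success probability is at least
$$
\frac{sT}{T+k_0}\Big[\mathbb P(\mathcal E)-\frac{\{1+o(1)\}\mathbb E\,\mathcal C_T}{\kappa\sqrt T}\Big]
\ge s\Big\{1-\frac{y+(2+\eta)\sigma}{\kappa\sqrt T}\Big\}-o(T^{-1/2}).
$$
Letting $\eta\downarrow0$ proves the lower bound in part 2.

*Step 5: The conditional oracle.* Repeat Step 1 with $\Psi_t\equiv T^{1/3}$ and $\Gamma_t=-\Sigma_t$, so that the balance is adjusted in both directions. Hold no intermediate lotteries, and discontinue after $t^*$.

Equations (12)–(15) and (17) remain valid, uniformly in $X_1$. On $\mathcal E$, the patient succeeds and $Z\le\Theta_0-\Sigma_{t^*}r/\kappa$. By (17), $\mathbb E(-\Sigma_{t^*}\mid X_1)=o(\sqrt T)$. Thus
$$
\mathbb E(Z\mid X_1)\le\{T+y\sqrt T/\kappa+o(\sqrt T)\}r
$$
uniformly. Admitting patients with probability $sT/\{T+y\sqrt T/\kappa+o(\sqrt T)\}$ gives conditional feasibility and the lower bound in part 1.

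Finally, each optimal quantile is the supremum of the thresholds whose optimal success probability exceeds $s$. Taking $y$ on either side of $0$ or $-2\sigma$ gives the quantile expansions. ∎

### S.6. Proofs of the Corollaries

*Corollary 1.* Both optimization problems separate by type. Let $v$ be the common value of $V_j(\beta/s_j)$. Theorem 3 gives
$$
S^{\rm df}(Tv+y\sqrt T)=1-\tau-T^{-1/2}\sum_j\frac{f_js_j}{\kappa_j}(y+2\sigma_j)+o(T^{-1/2}).
$$
The same formula without the terms $2\sigma_j$ holds for $S^{\rm cond}$. Comparing the values of $y$ at which the two sums vanish proves the claim. ∎

*Corollary 2.* By coupling, success probabilities under the estimated law have error at most $\epsilon=(T+1)\varepsilon_T=o(T^{-1/2})$, simultaneously for all regimes. Select the largest integer $q$ for which some $d^j$ has estimated success probability above $s+\epsilon$, and return the first such $d^j$. Its true quantile is at least $q$.

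For any $\eta>0$ and large $T$, Theorem 3 gives $S^{\rm df}\{TV(r)-(2\sigma+\eta)\sqrt T\}>s+2\epsilon$. The approximation in Section S.1 then gives $q\ge TV(r)-(2\sigma+\eta)\sqrt T-1$. The reverse bound follows from $Q_\tau(\hat d)\le Q^{\rm df}_\tau$. ∎
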